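# A Square-Root Threshold for Priors in the Bayesian Scenario Approach

Claude

*Autonomous unpublished manuscript*

*Abstract*— In the Bayesian scenario approach of Garatti and Campi, a prior on the distribution of the complexity yields a bound on the risk conditional on the observed complexity $h$. This paper asks for the best bound that a given prior can support, over convex programs that may be degenerate and whose number of variables is not prescribed. We estimate it from both sides at finite sample size. The lower estimate comes from explicit programs that reproduce any prior exactly. The two estimates meet as $h\to\infty$, provided that there are at least $2h$ scenarios, the prior probability of $h$ stays bounded away from zero, and that of the complexities of order $\sqrt h$ vanishes. They reveal a threshold: prior mass well below $\sqrt h$ can be discounted entirely, whereas mass well above $\sqrt h$ cannot be discounted at all. The threshold is caused by degeneracy. For a broad class of Dirichlet priors, the asymptotically optimal bound is obtained in closed form.

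## I. INTRODUCTION AND PROBLEM POSITION

Let $\delta_1,\ldots,\delta_N$ be independent observations, or scenarios, with common distribution $\mathbb P$. The scenario approach, [5], [6], selects a decision by solving

$$\min_{x\in\mathcal X} f(x)\quad\text{subject to: } x\in\mathcal X_{\delta_i},\quad i=1,\ldots,N, \tag{1}$$

where $f$, $\mathcal X\subseteq\mathbb R^n$ and the sets $\mathcal X_\delta$ are convex. Ties are resolved by minimizing further convex functions $t_1,t_2,\ldots$ in turn. We assume that this gives a unique solution for every sample of size at least $N$, and write $x_N^*$ for the solution of (1). The usual measurability assumptions are in force.

*Definition 1 (risk and complexity):* The *risk* is $V=\mathbb P\{\delta: x_N^*\notin\mathcal X_\delta\}$. A *support set* is a sub-sample whose program also has solution $x_N^*$. The *complexity* $s_N^*$ is the least size of a support set. The problem is *non-degenerate* if, at every sample size $M\ge N$, there is almost surely only one inclusion-minimal support set. ★

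The joint behavior of risk and complexity is studied in [7], [11], [13]. A user who has observed $s_N^*=h$, however, needs a conditional statement. Put

$$B_j(\epsilon)=\sum_{i=0}^{j}\binom Ni\epsilon^i(1-\epsilon)^{N-i},\qquad \epsilon\in(0,1),$$

with $B_j=0$ for $j<0$. Replacing the number of variables by $h$ in the bound of [6] suggests the formula

$$\mathbb P^N\{V>\epsilon\mid s_N^*=h\}\le B_{h-1}(\epsilon). \tag{2}$$

Garatti and Campi [10] showed that (2) is false in general, and proposed a Bayesian remedy that they developed further in [12]. A *model* consists of a program, a family of scenario distributions $\mathbb P_\vartheta$, and a prior $\pi$ on $\vartheta$. We write $\mathrm P$ for the joint probability of $\vartheta$ and the sample. Let $d\le N$ be an upper limit on the complexity, and let $p_k=\mathbb P_\vartheta^N\{s_N^*=k\}$. The law $\pi'$ of $\boldsymbol p=(p_0,\ldots,p_d)$ is the only prior information used. With $\bar p=\mathbb E_{\pi'}[p_h]>0$, Theorem 1 of [10] reads

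$$\mathrm P\{V>\epsilon\mid s_N^*=h\}\le \frac{\mathbb E_{\pi'}[\min\{p_h,b_h(\epsilon)\}]}{\bar p},\qquad b_h(\epsilon)=\min\Big\{\binom Nh(1-\epsilon)^{N-h},1\Big\}. \tag{3}$$

This bound allows degeneracy and depends only on $N$, $h$, $\epsilon$ and $\pi'$. Our subject is the best bound with these features.

*Definition 2 (optimal bound):* $R(\epsilon)$ is the supremum of $\mathrm P\{V>\epsilon\mid s_N^*=h\}$ over all models, in any number of variables, that induce $\pi'$. The supremum over non-degenerate models is $R^{\rm nd}(\epsilon)$. ★

The closest recent work is due to Calafiore. Theorem 1 of [3] gives the sharp joint bound $\mathbb P^N\{V>\epsilon\wedge s_N^*\le h\}\le B_h(\epsilon)$, so $B_h$ may replace $b_h$ in (3). The same paper shows that, when a limit on the complexity is known in advance, degeneracy costs at most one binomial term. Neither result prescribes the distribution of the complexity. In [2], the conditional law of the risk is recovered from the complexity distributions at all sample sizes, for schemes with a unique minimal support set. To our knowledge, no earlier work gives matching bounds on $R$.

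Write $p_{\ge K}=\sum_{k\ge K}p_k$ and

$$\Psi_K(\epsilon)=\frac{\mathbb E_{\pi'}[\min\{p_h,\;p_{\ge K}B_h(\epsilon)\}]}{\bar p}. \tag{4}$$

Together, [10] and [3] give $R\le\Psi_0$. We prove that

$$R(\epsilon)=\Psi_{\sqrt h}(\epsilon)+o(1)\quad\text{uniformly in }\epsilon, \tag{5}$$

when $h\to\infty$, $N\ge2h$, $\bar p$ is bounded away from zero, and the complexities of order $\sqrt h$ have vanishing prior probability. The next example follows from Theorem 3 below. It shows that degeneracy, which is nearly harmless for joint statements, can be decisive for conditional ones.

*Example 1:* Suppose it is known that the complexity equals $h$ with probability $0.01$ and $k$ with probability $0.99$. Choose $\epsilon$ with $B_{h-1}(\epsilon)=0.01$, so that (2) would certify $V\le\epsilon$ with conditional confidence $0.99$. Let $h\to\infty$ with $N\ge2h$.

If $k=\lfloor h^{1/4}\rfloor$, the true conditional confidence is at least $0.99-o(1)$ for every program. If $k=\lfloor h^{3/4}\rfloor$, this remains so for every non-degenerate program, but there are degenerate convex programs whose conditional confidence tends to zero. ★

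The paper is organized as follows:

- Section II gives an upper bound that subtracts from $B_h$ a term for each complexity below $h$;
- Section III constructs high-risk programs with an arbitrary prescribed complexity distribution;
- Section IV proves (5) and, for a known $\boldsymbol p$ with $p_h$ bounded away from zero, characterizes when (2) is asymptotically valid and when $\Psi_0$ is asymptotically optimal;
- Sections V and VI treat Dirichlet priors and the numerical example of [10].

Two limits of the results should be stated. We do not determine the limiting value of $R$ when the prior has non-vanishing mass at complexities of order $\sqrt h$. Also, our programs have $d+2h-2$ variables, whereas [10] takes $d=n$. If $n$ is prescribed, our lower bounds apply to priors supported on complexities at most $n-2h+2$. The upper bounds hold for every $n$.

## II. AN UPPER BOUND THAT USES THE LOWER COMPLEXITIES

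Fix $\vartheta$, $h\le d$ and $\epsilon$. Define

$$\varphi(k,v)=\Pr\Big\{k+\mathrm{Bin}\Big(N-k,\frac{\epsilon-v}{1-v}\Big)\le h\Big\}\quad\text{for } v<\epsilon,$$

and $\varphi(k,v)=\mathbf 1\{k\le h\}$ for $v\ge\epsilon$. This function is nondecreasing in $v$.

The idea is to enlarge the violation set of a low-risk solution at random until it has probability $\epsilon$, and to add the scenarios caught in this way to the support set. Low-complexity samples then use up part of the probability $B_h(\epsilon)$, whatever their risk.

*Lemma 1:* $\mathbb E[\varphi(s_N^*,V)]\le B_h(\epsilon)$.

The lemma can also be obtained by treating the enlargement as an auxiliary test in [4, Theorem 3]. We give a direct proof by the exterior algebra method of Lovász, Frankl and Kalai, [16], [8], [14].

*Proof:* Draw $M>N$ scenarios, write $[M]=\{1,\ldots,M\}$, and let $m=\lceil\epsilon M\rceil$. For each $N$-subset $I$ of $[M]$, let $x_I$ be its solution and $A_I\subseteq I$ a smallest support set. For each distinct point $x$ among the $x_I$, put $Z(x)=\{j:x\notin\mathcal X_{\delta_j}\}$ and choose a set $E(x)\subseteq[M]\setminus Z(x)$ of size $(m-|Z(x)|)_+$.

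Let $D_I=A_I\cup(I\cap E(x_I))$, and call $I$ *good* if $|D_I|\le h$. We claim that

$$\#\{\text{good }I\}\le\sum_{i=0}^h\binom mi\binom{M-m}{N-i}. \tag{6}$$

Let $F\subseteq\mathbb R^M$ be the kernel of an $m\times M$ Vandermonde matrix with distinct nodes. Then $\dim F=M-m$, and $F$ together with any $m$ coordinate vectors $e_i$ spans $\mathbb R^M$.

Fix a good $I$ and put $Z'=Z(x_I)\cup E(x_I)$. This set has at least $m$ elements and is disjoint from $I\setminus D_I$. For $j\in D_I$ let $v_j=e_j$. For $j\in I\setminus D_I$ choose $v_j\in F$ such that $v_j-e_j$ is supported on $Z'$. Set $y_I=\bigwedge_{j\in I}v_j$.

Expanding, $y_I$ equals $e_I=\bigwedge_{j\in I}e_j$ plus a combination of terms $e_J$ with $J\supseteq A_I$ and $|J\cap Z'|>|I\cap Z'|$. For such a $J$, the point $x_J$ is feasible for the program with constraints $A_I$. So either $x_J$ is strictly worse than $x_I$ in the lexicographic order of $(f,t_1,t_2,\ldots)$, or $x_J=x_I$. In the second case $J\cap Z(x_I)=\emptyset$, and hence $|J\cap E(x_J)|>|I\cap E(x_I)|$.

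Order the sets $I$ first by the lexicographic value of $x_I$ and then by $|I\cap E(x_I)|$. In this order the vectors $y_I$ are triangular, so they are linearly independent.

Now complete a basis of $F$ by $m$ further vectors. Each $y_I$ has at least $N-h$ factors in $F$. It therefore lies in the span of the products of $N$ basis vectors that use at most $h$ of the added ones. Counting these products proves (6).

Choose each $E(x)$ uniformly at random, divide (6) by $\binom MN$ and take expectations. By exchangeability, the left side becomes the probability that $I=[N]$ is good. The right side tends to $B_h(\epsilon)$ as $M\to\infty$.

Given the scenarios, $|D_{[N]}|-s_N^*$ is hypergeometric. It counts the marked items in $N-s_N^*$ draws from $M-|Z(x_N^*)|$ items, of which $(m-|Z(x_N^*)|)_+$ are marked. Since $|Z(x_N^*)|/M\to V$ almost surely, the conditional probability that $[N]$ is good tends to $\varphi(s_N^*,V)$. Dominated convergence concludes the proof. ∎

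We have $\varphi(h,v)=1$ for $v>\epsilon$, and $\varphi(k,v)\ge\varphi(k,0)\ge B_{h-k}(\epsilon)$ for all $v$. Lemma 1 thus gives the following result.

*Theorem 1:* For every problem with complexity distribution $\boldsymbol p$,

$$\mathbb P^N\{V>\epsilon\wedge s_N^*=h\}\le B_h(\epsilon)-\sum_{k<h}p_kB_{h-k}(\epsilon). \tag{7}$$

## III. HIGH-RISK PROGRAMS WITH A PRESCRIBED PRIOR

Fix integers $2\le K\le h\le d\le N$ and parameters $\gamma\in(0,1]$, $\rho\in[0,1]$.

In the construction, a fraction $\gamma$ of the scenarios is "active". A sample with unusually few active scenarios receives complexity $h$, and its solution violates almost every new active scenario. Most other samples must receive another complexity, possibly as small as $K$. We arrange this through rare tuples of active scenarios that force a trivial solution.

The link between degeneracy and Turán-type covering appears in [3]. Selecting tuples by their sum is a familiar device for Turán systems [15], and the squared polynomials below are those used for neighborly polytopes [9].

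### A. The inner programs

An *inner scenario* is a pair $(u,\sigma)$. The *label* $u$ is uniform on $(0,1)$, and $\sigma$ is an independent Bernoulli variable with mean $\gamma$. The scenario is *active* if $\sigma=1$.

A tuple of $K-1$ numbers is *special* if the fractional part of their sum lies in $(0,\rho)$. A multiset $U$ of points of $[0,1]$ is *admissible* if $|U|\le h-2$ and $U$ contains no special tuple. Define

$$Q=\operatorname{conv}\Big(\{0\}\cup\Big\{\prod_{u\in U}\Big(\frac{z-u}{1+u}\Big)^2: U\text{ admissible}\Big\}\Big).$$

This is a compact set of nonnegative polynomials in $z$ of degree at most $2h-4$. Each nonzero generator takes the value 1 at $z=-1$.

The decision is $y=(q,r)$, where $r(z)=\sum_{j=0}^{d-2}r_jz^j$. For $1\le k\le d$, let $Y_k$ be the compact convex set given by $q\in Q$ and

$$|r_j|\le q(-1)\,\mathbf 1\{j<h-1\}+(1-q(-1))\,\mathbf 1\{j<k-1\}\quad\text{for all }j,$$

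with the additional requirement $q=0$ when $k<K$. The scenario $(u,\sigma)$ imposes

$$r(u)=0,\qquad \sigma q(u)=0. \tag{8}$$

*Inner program $k$* minimizes $-q(-1)$ over $Y_k$ subject to these constraints. Ties are broken by $\|q\|^2+\|r-1\|^2$, using Euclidean norms of coefficient vectors.

*Lemma 2:* With $N-1$ inner scenarios, the following holds almost surely. If $k<K$, the complexity is $k-1$. If $k\ge K$, then:

i. when the active labels are admissible, the complexity is $h-1$ and the solution has $q\neq0$;

ii. when the active labels contain a special tuple, the complexity is $k-1$;

iii. otherwise, the complexity is $\max\{h,k\}-1$.

*Proof:* The labels are almost surely distinct. Consider any sub-sample $T$, and suppose first that $k\ge K$.

If the active labels of $T$ are admissible, their generator is feasible, so the solution has $q(-1)=1$. If they are not admissible, then $q=0$. Indeed, by nonnegativity every generator used in a feasible $q$ must vanish at all these labels, and subsets of admissible multisets are admissible.

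Accordingly, $r$ ranges over a box of polynomials of degree less than $\ell$, where $\ell=h-1$ in the first case and $\ell=k-1$ in the second. If $|T|\ge\ell$, then (8) forces $r=0$. If $|T|<\ell$, the polynomial $\prod_{u\in T}(z-u)$ has nonzero constant term, so a suitable small multiple of it is feasible and is closer to $1$ than $0$ is. Hence the solution has $r=0$ exactly when $|T|\ge\ell$.

In particular, $r=0$ for the full sample. In case i, a support set needs $h-1$ elements, and any $h-1$ scenarios that include all the active ones suffice. In cases ii and iii the solution is $(0,0)$, and $T$ is a support set exactly when $|T|\ge k-1$ and its active labels are not admissible. The smallest inadmissible subset has $K-1$ elements in case ii and $h-1$ in case iii. This gives the stated complexities.

For $k<K$ we always have $q=0$, and the argument for $r$ applies with $\ell=k-1$. ∎

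For $N-1$ inner scenarios, let $P_{\rm ns}$ be the probability that the active labels contain no special tuple. Let $P_{\rm ad}\le P_{\rm ns}$ be the probability that they are admissible.

### B. Matching the complexity distribution

*Lemma 3:* Let $\boldsymbol p$ satisfy $p_{\ge K}P_{\rm ns}\le p_h$. There is a convex scenario problem in $d+2h-2$ variables whose complexity distribution is exactly $\boldsymbol p$ and for which

$$\mathbb P^N\{V>\epsilon\wedge s_N^*=h\}\ge p_{\ge K}P_{\rm ad}\quad\text{for all }\epsilon\le\gamma,\ \epsilon<1.$$

*Proof:* We first choose mixing weights. For $k\ge K$, $k\ne h$, let $c_k$ be the probability that inner program $k$ has complexity $k-1$. By Lemma 2, $c_k\ge1-P_{\rm ns}$. Put $w_k=p_k/c_k$, with $w_k=0$ if $p_k=0$.

If any of these $p_k$ is positive, then $c_k\ge1-p_h/p_{\ge K}>0$, so these weights sum to at most $p_{\ge K}$. Choose $w_h\ge0$ so that $\sum_{k\ge K}w_k=p_{\ge K}$, and put $w_k=p_k$ for $k<K$.

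The decision is $x=(x_1,x_2,q,r)$, with domain $\mathcal X=\{x_1\ge0,\ q(-1)\le1\}$. The cost is $x_1$. The tie-break functions are $-q(-1)$ and then $x_2^2+\|q\|^2+\|r-1\|^2$. With no scenarios, the solution has the form $x^0=(0,0,y^0)$.

A scenario is $\delta=(\tau,u,\sigma)$. Its *mark* $\tau$ is independent of $(u,\sigma)$, equals $0$ with probability $p_0^{1/N}$, and is otherwise uniform on $[1,2]$. Divide $[1,2]$ into consecutive closed intervals $I_1,\ldots,I_d$ such that the largest of $N$ marks lies in $I_k$ with probability $w_k$.

Define $\mathcal X_\delta$ as the convex hull of the following points, where $k$ ranges over $1,\ldots,d$:

- $(t,t^2,y)$ with $t\in I_k$, $t\ge\tau$, and $y\in Y_k$ satisfying (8);
- $(\tau,\tau^2,y)$ with $y\in Y_k$, if $\tau\in I_k$;
- $x^0$, if $\tau=0$.

These sets are compact and all contain $(2,4,0,0)$, so every finite sample has a unique solution.

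If all marks are zero, which has probability $p_0$, then $x^0$ is feasible and $s_N^*=0$. Otherwise, almost surely, a single scenario (the *leader*) has the largest mark $\tau^*$, and $\tau^*$ is interior to one interval $I_k$. The optimal cost is then $\tau^*$, and at this cost the leader forces $x_2=(\tau^*)^2$.

A point of the parabola is not a convex combination of other points of the parabola. Hence the section of $\mathcal X_\delta$ over $(\tau^*,(\tau^*)^2)$ is $Y_k$ for the leader, and is $Y_k$ restricted by (8) for every other scenario. The optimal $y$ therefore solves inner program $k$ with the other $N-1$ scenarios, whose pairs $(u,\sigma)$ are independent of the marks.

The same description applies to every sub-sample containing the leader, while sub-samples without it have lower cost. So $s_N^*$ is one plus the inner complexity. By Lemma 2 and the choice of weights, $\mathbb P^N\{s_N^*=k\}=p_k$ for every $k\ne h$, and hence also for $k=h$.

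With probability $p_{\ge K}P_{\rm ad}$, we have $k\ge K$ and case i of Lemma 2 occurs. Then $s_N^*=h$ and $q$ has finitely many roots. The solution violates every new scenario with mark above $\tau^*$, an event of some probability $\xi>0$. It also violates almost every active scenario with a smaller mark. Thus $V\ge\xi+(1-\xi)\gamma>\epsilon$. ∎

### C. Choosing the parameters

Let $\nu\sim\mathrm{Bin}(N-1,\gamma)$ be the number of active inner scenarios, and let $\psi(\nu)$ be the conditional probability that they contain no special tuple. The function $\psi$ is nonincreasing.

The sums modulo one over two different $(K-1)$-subsets are independent and uniform, because each subset has a label that the other lacks. Given $\nu$, the number of special tuples thus has mean $\mu_\nu=\rho\binom\nu{K-1}$ and variance at most $\mu_\nu$. The first and second moment inequalities give

$$1-\mu_\nu\le\psi(\nu)\le\frac1{1+\mu_\nu}. \tag{9}$$

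Moreover, for $\rho>0$,

$$\mu_{\nu'}/\mu_\nu\ge(\nu'/\nu)^{K-1}\qquad\text{if }\nu'\ge\nu\ge K-1. \tag{10}$$

Special tuples therefore detect changes in $\nu$ of order $h/K$ near $\nu=h$. The random fluctuations of $\nu$ have order $\sqrt h$, and the two scales cross at $K=\sqrt h$.

*Theorem 2:* Let $2\le K\le h\le d\le N$ and $\epsilon,\eta\in(0,1)$. For $p_h>0$ put

$$m(p_h)=1+\Big\lceil\frac{h-1}{K-1}\log\frac1{\eta^2p_h}\Big\rceil.$$

For every prior $\pi'$ with $\bar p>0$,

$$R(\epsilon)\ge\frac{1-\eta}{\bar p}\,\mathbb E_{\pi'}\big[\min\{p_h,\;p_{\ge K}B_{h-m(p_h)}(\epsilon)\}\big], \tag{11}$$

$$R(\epsilon)\ge\frac1{\bar p}\,\mathbb E_{\pi'}\big[\min\{p_h,\;p_{\ge K}B_{K-2}(\epsilon)\}\big], \tag{12}$$

where the integrands are zero if $p_h=0$. Each inequality is witnessed by a model in $d+2h-2$ variables that induces exactly $\pi'$.

*Proof:* We choose $(\gamma,\rho)$ for each $\boldsymbol p$. If $p_h=0$, take $\gamma=\rho=1$, so that $P_{\rm ns}=0$ and Lemma 3 applies.

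Otherwise put $a=p_h/p_{\ge K}$ and $j=h-m(p_h)\le h-2$. We select $\rho$ so that, for every $\gamma$,

$$P_{\rm ad}\ge(1-\eta)\Pr\{\nu\le j\},\qquad P_{\rm ns}-P_{\rm ad}\le\eta a. \tag{13}$$

If $j<K-1$, take $\rho=1$. Then $P_{\rm ns}=P_{\rm ad}=\Pr\{\nu\le K-2\}$, and (13) holds. If $j\ge K-1$, take $\rho=\eta/\binom j{K-1}$. Then $\mu_j=\eta$, and (10) gives

$$\mu_{h-1}\ge\eta\exp\Big(\frac{(K-1)(h-1-j)}{h-1}\Big)\ge\frac1{\eta p_h}.$$

Since $P_{\rm ns}-P_{\rm ad}\le\psi(h-1)$ and $p_h\le a$, (13) follows from (9).

The probability $P_{\rm ns}$ is a polynomial in $\gamma$. At $\gamma=1$ we have $P_{\rm ad}=0$, and so $P_{\rm ns}<a$. Let $\gamma$ be the smallest point of $[\epsilon,1]$ at which $P_{\rm ns}\le a$. If $\gamma=\epsilon$, then $P_{\rm ad}\ge(1-\eta)B_j(\epsilon)$. If $\gamma>\epsilon$, then $P_{\rm ns}=a$ and $P_{\rm ad}\ge(1-\eta)a$. In either case Lemma 3 yields

$$\mathbb P^N\{V>\epsilon\wedge s_N^*=h\}\ge(1-\eta)\min\{p_h,\;p_{\ge K}B_j(\epsilon)\}. \tag{14}$$

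It remains to form a single model. The domain, cost and tie-break functions do not depend on $\boldsymbol p$. Append $\rho$ and the endpoints of the intervals $I_k$ to $\delta$ as coordinates that are deterministic given $\boldsymbol p$. The relation $x\in\mathcal X_\delta$ is semialgebraic, by the theorems of Carathéodory and Tarski–Seidenberg, and all the parameters are Borel functions of $\boldsymbol p$. We may therefore take $\vartheta=\boldsymbol p$ and $\pi=\pi'$. Integrating (14) proves (11).

For (12), repeat the argument with $\rho=1$, for which (13) holds with $\eta=0$ and $j=K-2$. ∎

## IV. THE SQUARE-ROOT THRESHOLD

In this section $4\le h\le d\le N$ and $N\ge2h$. In limits as $h\to\infty$, the quantities $N$, $d$, $K$ and $\pi'$ may vary with $h$. Put $L=\log(e/\bar p)$.

*Theorem 3:* Let $K$ be an integer with $0\le K\le h$.

(a) For all $\epsilon$, $\;R(\epsilon)\le\Psi_K(\epsilon)+K/(\bar p\sqrt h)$.

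(b) If $h\to\infty$ and $K/(\sqrt h\,L^{3/2})\to\infty$, then $R(\epsilon)\ge\Psi_K(\epsilon)-o(1)$ uniformly in $\epsilon$.

(c) For all $\epsilon$, $\;R^{\rm nd}(\epsilon)\le\Psi_K(\epsilon)+11\,(K/h)^{1/4}/\bar p$.

In particular, (5) holds if $\bar p$ is bounded away from zero and $\mathrm P\{\sqrt h/\lambda\le s_N^*\le\lambda\sqrt h\}\to0$ for every fixed $\lambda>1$.

*Proof:* Write $\beta_i=\binom Ni\epsilon^i(1-\epsilon)^{N-i}$, and omit the argument $\epsilon$ where it is clear.

(a) The term $\beta_i$ is largest at $\epsilon=i/N$. For $h/2\le i\le h$, Stirling's bounds give $\beta_i\le\sqrt{N/(2\pi i(N-i))}\le1/\sqrt h$. Hence

$$B_h-B_{h-\ell}\le \ell/\sqrt h\qquad\text{for all integers }\ell\ge0, \tag{15}$$

the case $\ell>h/2$ being trivial. Keeping only the terms $k<K$ in (7) bounds its left side by $p_{\ge K}B_h+K/\sqrt h$. That side is also at most $p_h$. Integrating over the prior proves (a).

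(b) The assumptions imply $L=o(h^{1/3})$. Fix $\eta\in(0,1)$; implied constants may depend on $\eta$.

If $B_h<\eta\bar p$, then $\Psi_K\le\eta$. Otherwise, the Chernoff bound $B_h\le\exp(-(N\epsilon-h)^2/(2N\epsilon))$, valid for $N\epsilon\ge h$, shows that $N\epsilon\le h+O(\sqrt{hL})$. In particular, $\epsilon\le2/3$ for large $h$.

Let $T=\lfloor\sqrt{h/L}\rfloor$. For $h-2T\le i\le h$,

$$\frac{\beta_i}{\beta_{i-1}}=1+\frac{(N+1)\epsilon-i}{i(1-\epsilon)}\le1+O(1/T).$$

So, for $h-T\le i\le h$, each of $\beta_{i-T},\ldots,\beta_i$ is at least a constant multiple of $\beta_i$. It follows that $\beta_i=O(B_h/T)$.

The vectors $\boldsymbol p$ with $p_h<\eta\bar p$ contribute at most $\eta$ to $\Psi_K$. For all the others, $m(p_h)=O(hL/K)=o(T)$, and therefore $B_{h-m(p_h)}\ge(1-o(1))B_h$ uniformly. By (11), $R\ge\Psi_K-2\eta-o(1)$. Since $\eta$ is arbitrary, (b) follows.

(c) We may assume $K\ge1$. Fix a non-degenerate problem, and let $D=\lceil N/\sqrt K\rceil$ and $M=N+D$. We first show that a low-complexity solution rarely has risk far below $s_N^*/N$.

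If $x_N^*$ satisfies $D$ additional scenarios, the unique minimal support set of the enlarged sample is that of the first $N$ scenarios. Exchangeability gives the known relation (see [2, Theorem 4.1])

$$\mathbb E\big[(1-V)^D\mathbf 1\{s_N^*=k\}\big]\le\Pr\{s_M^*=k\}\binom Nk\Big/\binom Mk.$$

Since $\binom Mk/\binom Nk=\prod_{i=N+1}^M i/(i-k)\ge(1-k/M)^{-D}$, summing over $k$ yields

$$\mathbb E\Big[\Big(\frac{1-V}{1-s_N^*/M}\Big)^D\Big]\le1. \tag{16}$$

Let $\ell=\lceil4(Kh)^{1/4}\rceil\ge4\sqrt K$. On the event $\{s_N^*<K,\ NV<s_N^*-\ell\}$,

$$N(s_N^*/M-V)>\ell-KD/M\ge\ell-2\sqrt K\ge\ell/2.$$

There the integrand in (16) is at least $(1+\ell/(2N))^D\ge\ell/(2\sqrt K)$. So this event has probability at most $2\sqrt K/\ell$.

Next we show that

$$\varphi(k,v)\ge B_{h-2\ell}-K/\ell^2\qquad\text{if }k<K\text{ and }Nv\ge k-\ell. \tag{17}$$

For $k\le\ell$ this follows from $\varphi(k,v)\ge B_{h-k}$. For $k>\ell$ it suffices, by monotonicity, to treat $v=(k-\ell)/N<\epsilon$. Among $N$ independent uniform points of $[0,1]$, let $J$ fall in $[0,v]$ and $X$ in $[0,\epsilon]$. Given any value $J\ge k-2\ell$, the variable $X+2\ell$ stochastically dominates $k+\mathrm{Bin}(N-k,(\epsilon-v)/(1-v))$. Chebyshev's inequality gives $\Pr\{J<k-2\ell\}\le K/\ell^2$, and (17) follows.

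Combining Lemma 1 with (15), (17) and the probability bound above,

$$\mathbb P^N\{V>\epsilon\wedge s_N^*=h\}\le p_{\ge K}B_h+\frac{2\ell}{\sqrt h}+\frac K{\ell^2}+\frac{2\sqrt K}\ell\le p_{\ge K}B_h+11\Big(\frac Kh\Big)^{1/4}.$$

Integrating as in (a) proves (c).

For the last assertion, choose $K_-=o(\sqrt h)$ and $K_+\le h$ with $K_+/\sqrt h\to\infty$ such that $\mathrm P\{K_-\le s_N^*<K_+\}\to0$. Then $\Psi_{K_+}\le\Psi_{\sqrt h}\le\Psi_{K_-}\le\Psi_{K_+}+o(1)$. Apply (a) to $K_-$ and (b) to $K_+$. ∎

Example 1 follows from (a) and (c) with $K=k+1$, and from (b) with $K=k$.

The next theorem makes no assumption about the mass at complexities of order $\sqrt h$. It shows that such mass is enough both to invalidate (2) and to make $\Psi_0$ improvable.

*Theorem 4:* Let $h\to\infty$, and let $\pi'$ be concentrated at a single vector $\boldsymbol p$, with $p_h$ bounded away from zero.

(a) Formula (2) is asymptotically valid, that is, $R\le B_{h-1}+o(1)$ uniformly in $\epsilon$, if and only if $p_{\ge\lambda\sqrt h}-p_h\to0$ for every $\lambda>0$.

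(b) The bound $\Psi_0=\min\{1,B_h/p_h\}$ is asymptotically optimal, that is, $R=\Psi_0+o(1)$ uniformly in $\epsilon$, if and only if $p_{\ge\lambda\sqrt h}\to1$ for every $\lambda>0$.

*Proof:* (a) Under the stated condition there is $K=o(\sqrt h)$ with $p_{\ge K}-p_h\to0$. Sufficiency then follows from Theorem 3(a) and (15).

Conversely, suppose that along a subsequence $p_h\ge\kappa$ and $p_{\ge K}-p_h\ge\kappa$, where $K=\lceil\lambda\sqrt h\rceil$ and $\kappa,\lambda>0$ are fixed. Then $a=p_h/p_{\ge K}\in[\kappa,1-\kappa]$.

Use the construction of Section III with $\gamma=\epsilon=h/N$. As $\rho$ goes from $0$ to $1$, $P_{\rm ns}$ moves continuously from $1$ to $\Pr\{\nu\le K-2\}=o(1)$. Choose $\rho$ so that $P_{\rm ns}=\mathbb E[\psi(\nu)]=a$.

Put $\nu_\pm=h\pm\lceil t\sqrt h\rceil$. By (10), a large enough constant $t$ ensures $\mu_{\nu_+}/\mu_{\nu_-}\ge4/\kappa^2$ for large $h$. So either $\mu_{\nu_-}\le\kappa/2$ or $\mu_{\nu_+}\ge2/\kappa$. By (9), $|\psi(\nu)-a|\ge\kappa/2$ holds throughout one of the events $\{\nu\le\nu_-\}$ and $\{\nu\ge\nu_+\}$.

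By the central limit theorem, both events have probability bounded away from zero. Hence, for a constant $c>0$,

$$\mathbb E|\psi(\nu)-\psi(h-1)|\ge\tfrac12\,\mathbb E|\psi(\nu)-a|\ge c.$$

Let $P=\Pr\{\nu\le h-2\}$, which tends to $1/2$. Since $\psi$ is nonincreasing,

$$P_{\rm ad}-aP=\mathbb E\big[(\psi(\nu)-\psi(h-1))(\mathbf 1\{\nu\le h-2\}-P)\big]\ge c\min\{P,1-P\}.$$

Lemma 3 now gives $R(\epsilon)\ge P_{\rm ad}/a\ge1/2+c/2-o(1)$, whereas $B_{h-1}(\epsilon)\to1/2$.

(b) Under the stated condition there is $K\le h$ with $K/\sqrt h\to\infty$ and $p_{\ge K}\to1$. Sufficiency then follows from Theorem 3(b) and $R\le\Psi_0$.

Conversely, suppose that along a subsequence $p_h\ge\kappa$ and $1-p_{\ge\lambda\sqrt h}\ge\kappa$. Choose $\epsilon$ with $B_h(\epsilon)=\kappa/2$. Chebyshev's inequality gives $N\epsilon=h+O(\sqrt h)$, so $B_{h-\lceil\lambda\sqrt h\rceil}(\epsilon)\ge c>0$ by the central limit theorem. Since $\Psi_0(\epsilon)=B_h(\epsilon)/p_h$, Theorem 1 yields $R(\epsilon)\le\Psi_0(\epsilon)-\kappa c$. ∎

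## V. DIRICHLET PRIORS

Let $\pi'=\mathrm{Dir}(\alpha_0,\ldots,\alpha_d)$ and $\alpha_{\ge K}=\sum_{k\ge K}\alpha_k$, so that $\bar p=\alpha_h/\alpha_{\ge0}$. For $K\le h$ define

$$\Phi_K(b)=\mathrm I_b(\alpha_h+1,\alpha_{\ge K}-\alpha_h)+b\,\frac{\alpha_{\ge K}}{\alpha_h}\big(1-\mathrm I_b(\alpha_h,\alpha_{\ge K}-\alpha_h)\big),$$

where $\mathrm I_b$ is the regularized incomplete Beta function. If $\alpha_{\ge K}=\alpha_h$, put $\Phi_K(b)=b$.

Theorem 2 of [10] is the bound $\Phi_0(b_h(\epsilon))$. Under the conditions below, two changes make it asymptotically optimal: replace $b_h$ by $B_h$, and delete the Dirichlet parameters whose index is below $\sqrt h$.

*Theorem 5:* For $2\le h\le d\le N$ and all $\epsilon$,

$$\Phi_h(B_{h-2}(\epsilon))\le R(\epsilon)\le\Phi_0(B_h(\epsilon)). \tag{18}$$

Suppose further that $h\to\infty$, $N\ge2h$, and there are integers $0\le K_-\le K_+\le h$ with

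$$K_-=o(\bar p\sqrt h),\qquad \frac{K_+}{\sqrt h\,L^{3/2}}\to\infty,\qquad\frac{\alpha_{\ge K_+}}{\alpha_{\ge K_-}}\to1.$$

Then $R(\epsilon)=\Phi_K(B_h(\epsilon))+o(1)$, uniformly in $\epsilon$ and in $K\in[K_-,K_+]$. In particular, this holds with $K=\lceil\sqrt h\rceil$.

*Proof:* By the Gamma representation of the Dirichlet distribution, $a_K=p_h/p_{\ge K}$ is independent of $p_{\ge K}$. Its law is $\mathrm{Beta}(\alpha_h,\alpha_{\ge K}-\alpha_h)$, or the point mass at 1 if $\alpha_{\ge K}=\alpha_h$. Therefore

$$\frac{\mathbb E[\min\{p_h,\,p_{\ge K}b\}]}{\bar p}=\frac{\mathbb E[\min\{a_K,b\}]}{\mathbb E[a_K]}=\Phi_K(b),$$

where the last step splits the expectation at $a_K=b$, as in [10]. Thus $\Psi_K=\Phi_K(B_h)$, and (18) follows from Theorem 1 and from (12) with $K=h$.

Since $a_{K_-}\le a_{K_+}$ and $\mathbb E[a_K]=\alpha_h/\alpha_{\ge K}$,

$$\Phi_{K_+}\le\Phi_K\le\Phi_{K_-}\le\frac{\alpha_{\ge K_-}}{\alpha_{\ge K_+}}\,\Phi_{K_+}.$$

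The limit now follows from parts (a) and (b) of Theorem 3. ∎

For the flat prior $\alpha_0=\cdots=\alpha_d=1$, we have $\Phi_K(b)=1-(1-b)^{d+1-K}$, and (18) becomes

$$1-(1-B_{h-2}(\epsilon))^{d+1-h}\le R(\epsilon)\le1-(1-B_h(\epsilon))^{d+1}. \tag{19}$$

If $h\to\infty$, $N\ge2h$ and $\log d=o(h^{1/3})$, Theorem 5 applies with $K_-=0$ and a suitable $K_+=o(h)$. The right side of (19) is then asymptotically exact.

## VI. NUMERICAL EXAMPLE

The control example of [10] has $N=500$, $d=75$ and observed complexity $h=11$. Take the flat prior, and ask for the smallest risk level that can be certified with conditional confidence $0.999$.

| Bound | Risk level |
|---|---|
| Theorem 2 of [10] | about $0.119$ |
| Right side of (19), which also follows from [3] and [10] | $0.064$ is certified |
| Left side of (19) | $0.056$ cannot be certified |
| Formula (2) | about $0.048$, and hence invalid |

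The middle rows follow from $B_{11}(0.064)\approx1.06\cdot10^{-5}$ and $B_9(0.056)\approx1.98\cdot10^{-5}$, which give $R(0.064)<10^{-3}<R(0.056)$.

The obstruction is a model in 95 variables whose complexity distribution on $\{0,\ldots,75\}$ has exactly the flat Dirichlet law. So no bound that uses only the sample size, the observed complexity and this prior can lower the certified risk of $6.4\%$ by more than $0.8$ percentage points.
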